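# An almost uniformly best monotone test for trend under bounded measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolakopoulos, Cator and Janssen adapted the Mann-Kendall test to measurement uncertainty by treating observations that differ by at most $d$ as partially tied. We ask how much evidence for an upward trend a series contains when its errors are confined to an interval of length $d$ but are otherwise arbitrary. The null hypothesis is that the true values are exchangeable. We construct a test that is valid at every sample size $n$, uses only the partial-tie scores, and has a convex program as its statistic. We compare it with all valid monotone tests, meaning those whose p-value cannot rise when two observations are put in increasing order. On every data set, our $-\log p$ is at least $1-\epsilon$ times that of any such test, minus a power of $\log n$ whose exponent depends only on $\epsilon$. No model for the alternative is assumed. Neither monotonicity nor an unbounded additive term can be dispensed with, and no recalibration of the Mann-Kendall score has this property.

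## 1 Introduction

### 1.1 Trends and errors that drift

Nikolakopoulos, Cator and Janssen (2023) analysed European blood donation figures, collected with a questionnaire that was revised during its first years. Errors that arise in this way need not be random. They may drift, they may depend on the true values, and they may imitate a trend. Often only a bound on their size is known.

We therefore fix $d\ge0$ and consider the null hypothesis
$$H_d:\qquad X_i=Z_i+e_i,\qquad (Z_1,\dots,Z_n)\text{ exchangeable},\qquad 0\le e_i\le d .$$
The errors may depend in any way on time and on the whole sequence $Z$. Since $Z$ can be shifted, any interval of length $d$, such as $[-d/2,d/2]$, gives the same hypothesis. A p-value $p(X)$ is *valid* if $\mathbb P(p(X)\le\alpha)\le\alpha$ for all $\alpha$ and all distributions in $H_d$.

### 1.2 The Mann-Kendall test with partial ties

The test of Mann (1945) uses the score $S=\sum_{i<j}\operatorname{sgn}(X_j-X_i)$. Nikolakopoulos et al. (2023) replace it by
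$$S_{\rm ex}=\sum_{i<j}\operatorname{sgn}(X_j-X_i)\,\mathbf 1\{|X_j-X_i|>d\}.$$
We call the terms of this sum the *partial-tie scores*.

Their test is calibrated for iid observations, so it does not guard against drift. Let the $Z_i$ be iid uniform on $\{0,d\}$, and let $e_i=\delta i/n$ with $0<\delta\le d$. Then $H_d$ holds, but $S_{\rm ex}/n^2\to1/8$ in probability. The estimated standard deviation is at most $n^{3/2}$, so the rejection probability tends to one. We show in Section 4.3 that a larger critical value is no satisfactory remedy. The partial-tie scores do contain essentially all the evidence, but they have to be combined in another way.

### 1.3 Monotone tests

An *upward swap* of a series $x$ interchanges $x_i$ and $x_j$, where $i<j$ and $x_i>x_j$. A p-value is *monotone* if no upward swap increases it. This requirement is classical (Savage, 1957; Hollander, Proschan and Sethuraman, 1977). It is met by one-sided tests based on $S$, $S_{\rm ex}$, Spearman's coefficient or the least squares slope, with critical values that may depend on the unordered sample. A monotone test may use the numerical values, and it may be tailored to any particular alternative.

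The idea that a single relative entropy statistic can match the error exponents of all competitors is due to Hoeffding (1965). For ranks, the large deviation theory was developed by Woodworth (1970), Trashorras (2008) and Mukherjee (2016), among others. Those results determine log-probabilities up to $o(n)$, whereas we need a small relative error at all scales above a power of $\log n$. The order generated by upward swaps is the Bruhat order. The probability that two random permutations are comparable in it was studied by Hammett and Pittel (2008) and by Christo and Michelen (2026).

Other related work includes bounds on rank statistics for imprecise data (Denœux, Masson and Hébert, 2005) and asymptotic tests for relevant changes in a mean (Bücher, Dette and Heinrichs, 2021). Wang and Gao (2026) obtain instance-optimal location estimates under symmetric log-concave noise. The comparison made here needs no assumption on the noise.

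### 1.4 Introducing the statistic $\Lambda$

Let $x=(x_1,\dots,x_n)$ be the observed series. We call distribution functions $F_1,\dots,F_n$ *feasible for $x$* if, for all $0\le k\le n$ and all real $u$,
$$\sum_{i\le k}F_i(u)\ \ge\ \#\{i\le k:x_i\le u\},\qquad \sum_{i>k}F_i(u)\ \le\ \#\{i>k:x_i\le u+d\}.\tag{1.1}$$
In words, early values must be at least as low as the data force them to be, and late values at least as high. With $\bar F=n^{-1}\sum_iF_i$ and KL the Kullback-Leibler divergence, define
$$\Lambda_d(x)=\inf\Big\{\sum_{i=1}^n{\rm KL}(F_i\,\|\,\bar F):\ F_1,\dots,F_n\text{ feasible for }x\Big\}.$$
For a uniform random permutation $\pi$ of $1,\dots,n$, put
$$p_\Lambda(x)=\mathbb P\big(\Lambda_0(\pi)\ge\Lambda_d(x)\big).$$
The reference distribution depends only on $n$.

Our main result is that $p_\Lambda$ is valid and monotone, and that every valid monotone p-value $p$ satisfies
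$$-\log p_\Lambda(x)\ \ge\ (1-\epsilon)\big(-\log p(x)\big)-(\log n)^{K(\epsilon)}\tag{1.2}$$
for all $0<\epsilon<1$, $n\ge3$, $d\ge0$ and $x\in\mathbb R^n$. Because (1.2) holds pointwise, the competing test may even be selected after seeing the data.

Section 2 gives the properties of $\Lambda$ and reduces (1.2) to two estimates for random permutations. Section 3 proves these estimates. Section 4 describes the operational characteristics of the test, and Section 5 contains a discussion.

## 2 Properties of $\Lambda$ in the presence of measurement error

### 2.1 Properties of $\Lambda$

For a doubly stochastic $n\times n$ matrix $\rho$, write
$$N_\rho(k,v)=\sum_{i\le k,\ j\le v}\rho_{ij},\qquad I(\rho)=\sum_{i,j}\rho_{ij}\log(n\rho_{ij}),\qquad q(\rho)=\mathbb P(N_\pi\ge N_\rho).$$
Here $N_\pi\ge N_\rho$ means inequality at all $0\le k,v\le n$. We identify a permutation with its matrix and with its set of points $(i,\pi(i))$.

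**Theorem 2.1.**

*(a) $\Lambda_d(x)$ depends on $x$ only through the partial-tie scores. It is the minimum of a convex function of at most $n^2$ variables under $O(n^2)$ linear constraints.*

*(b) The p-value $p_\Lambda$ is monotone, and it is valid under $H_d$.*

**Proof:** (a) Let $x'$ have the same scores as $x$, and let $(F_i)$ be feasible for $x$. By (1.1), no $F_i$ has mass above $\max_jx_j$. For $z\le\max_jx_j$ put $g(z)=\min\{x_j':x_j\ge z\}$. Then
$$z\le x_i\ \Rightarrow\ g(z)\le x_i',\qquad z\ge x_i-d\ \Rightarrow\ g(z)\ge x_i'-d .$$
The second implication holds because $x_j\ge x_i-d$ is equivalent to $x'_j\ge x'_i-d$.

Let $F_i'$ be the image of $F_i$ under $g$. If $J=\{i\le k:x_i'\le u\}$ is nonempty, then
$$\sum_{i\le k}F_i'(u)\ge\sum_{i\le k}F_i\big(\max_{j\in J}x_j\big)\ge|J|.$$
If $J'=\{i>k:x_i'>u+d\}$ is nonempty, the $F_i$ with $i>k$ give total mass at least $|J'|$ to $[\min_{j\in J'}x_j-d,\infty)$, and $g$ sends this mass above $u$. So $(F_i')$ is feasible for $x'$. The data processing inequality gives $\Lambda_d(x')\le\Lambda_d(x)$, and equality follows by symmetry.

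Taking $x'=x$ shows that the $F_i$ may be taken to be supported on the observed values. It is then enough to impose (1.1) at those values. Relative entropy is jointly convex, so the program is convex, and its minimum is attained by compactness.

For a permutation $\sigma$ and $d=0$, the constraints with $k=0$ and $k=n$ force $\bar F$ to be uniform. Hence
$$\Lambda_0(\sigma)=\min\{I(\rho):\rho\text{ doubly stochastic},\ N_\rho\ge N_\sigma\}.\tag{2.1}$$

(b) An upward swap can only tighten (1.1), so $p_\Lambda$ is monotone.

Under $H_d$ we have $Z_i\le X_i\le Z_i+d$. Any system that is feasible for $Z$ at level $0$ is therefore feasible for $X$ at level $d$. Let $\pi$ be the ranks of $Z$, with ties broken at random, so that $\pi$ is uniform. Sending rank $v$ to the $v$-th smallest value of $Z$ maps feasible systems for $\pi$ to feasible systems for $Z$. Thus $\Lambda_d(X)\le\Lambda_0(Z)\le\Lambda_0(\pi)$, which gives validity. □

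Standard convex optimization computes $\Lambda_d(x)$ to any prescribed accuracy in polynomial time. Its reference distribution can be simulated.

### 2.2 Series that measurement error can explain

The next lemma shows that (1.1) captures what bounded errors can achieve.

**Lemma 2.2.** *Suppose the point masses at $z_1,\dots,z_n$ are feasible for $x$. Then upward swaps transform $x$ into a series $y$ with $z_i\le y_i\le z_i+d$ for all $i$.*

**Proof:** Put
$$a_l(u)=\mathbf 1\{z_l\le u\}-\mathbf 1\{x_l\le u\},\qquad b_l(u)=\mathbf 1\{x_l\le u+d\}-\mathbf 1\{z_l\le u\}.$$
Feasibility says that $A(k,u)=\sum_{l\le k}a_l(u)$ and $B(k,u)=\sum_{l>k}b_l(u)$ are nonnegative. We show that if some $x_j$ lies outside $[z_j,z_j+d]$, then some upward swap preserves feasibility. This suffices, because each upward swap strictly increases $\sum_l l\,x_l$.

Suppose $x_j<z_j$, and take the first such $j$. Since $a_j(x_j)=-1$ and $A(j,x_j)\ge0$, some $i<j$ has $z_i\le x_j<x_i$. So there is a pair $(i,m)$ with
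$$i<m\le j,\qquad z_i<z_m,\qquad z_i\le x_m<x_i.\tag{2.2}$$
Choose such a pair with $m-i$ minimal, and swap $x_i$ with $x_m$.

The swap lowers $A(k,u)$ by one when $i\le k<m$ and $x_m\le u<x_i$. In this range $a_i(u)=1$, and $a_l(u)\ge0$ for all $l<j$. So $A$ stays nonnegative.

The swap lowers $B(k,u)$ by one when $i\le k<m$ and $x_m\le u+d<x_i$. There are two cases.

- If $u\ge z_i$, then $b_i(u)=-1$. An index $i<l<m$ with $b_l(u)=1$ would have $z_i<z_l\le x_l<x_i$, so $(i,l)$ would satisfy (2.2). By minimality there is none, and $B(k,u)\ge B(i-1,u)+1\ge1$.
- If $u<z_i$, then $b_m(u)=1$. An index $i<l<m$ with $b_l(u)=-1$ would have $z_l<z_i$ and $x_l>x_m$, so $(l,m)$ would satisfy (2.2). Again there is none, and $B(k,u)\ge B(m,u)+1\ge1$.

So $B$ also stays nonnegative.

The case $x_j>z_j+d$ reduces to this one on replacing $(z_l,x_l)$ by $(-z_{n+1-l},\,d-x_{n+1-l})$. This exchanges the two families of constraints and preserves upward swaps. □

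### 2.3 Optimality of $\Lambda$

**Theorem 2.3.** *For every $0<\epsilon<1$ there is a constant $K$ such that, for all $n\ge3$, $d\ge0$ and $x\in\mathbb R^n$,*
$$-\log p_\Lambda(x)\ \ge\ (1-\epsilon)\Lambda_d(x)-(\log n)^K,\tag{2.3}$$
*while every monotone p-value $p$ that is valid under $H_d$ satisfies*
$$-\log p(x)\ \le\ (1+\epsilon)\Lambda_d(x)+(\log n)^K.\tag{2.4}$$
*In particular, (1.2) holds.*

**Proof:** We always have $\Lambda_d(x)\le n\log n$. Also $p(x)\ge1/n!$, because a random rearrangement of $x$ satisfies $H_d$. By enlarging $K$ we may therefore assume that $n$ is large. We apply Theorem 3.1 below with $\epsilon'=\epsilon/4$, and write $t_0=(\log n)^{100/\epsilon'}$.

If $\Lambda_d(x)\ge2t_0$, Theorem 3.1(a) with $t=\Lambda_d(x)/(1+3\epsilon')$ gives $p_\Lambda(x)\le e^{-(1-\epsilon)\Lambda_d(x)}$. Otherwise (2.3) is trivial, once $(\log n)^K\ge2t_0$.

For (2.4), take optimal $F_1,\dots,F_n$ with finite support. Draw a value $a$ from $F_i$, and then draw $U_i$ uniformly from $(n\bar F(a-),n\bar F(a)]$. The average of the laws of the $U_i$ is uniform on $(0,n]$. Hence $\rho_{iv}=\mathbb P(v-1<U_i\le v)$ is doubly stochastic, and $I(\rho)\le\Lambda_d(x)$ by data processing. Put $z_v=\min\{a:n\bar F(a)\ge v\}$.

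Suppose $N_\pi\ge N_\rho$. Fix $u$ and let $v=\lfloor n\bar F(u)\rfloor$. Since $F_i(u)=\mathbb P(U_i\le n\bar F(u))$,
$$\#\{i\le k:z_{\pi(i)}\le u\}=N_\pi(k,v)\ge N_\rho(k,v)>\sum_{i\le k}F_i(u)-1,$$
$$\#\{i>k:z_{\pi(i)}\le u\}=v-N_\pi(k,v)\le v-N_\rho(k,v)\le\sum_{i>k}F_i(u).$$
The right-hand sides in (1.1) are integers, so the point masses at $z_{\pi(1)},\dots,z_{\pi(n)}$ are feasible for $x$. Let $y(\pi)$ be the series supplied by Lemma 2.2. Monotonicity gives $p(y(\pi))\le p(x)$.

Now let $\pi$ be uniform and $Z_i=z_{\pi(i)}$. Set $X=y(\pi)$ if $N_\pi\ge N_\rho$, and $X=Z$ otherwise. This distribution belongs to $H_d$, so validity gives
$$p(x)\ge\mathbb P\big(p(X)\le p(x)\big)\ge q(\rho).$$
Theorem 3.1(b) with $t=\max(\Lambda_d(x),t_0)$ now yields (2.4). Combining (2.3) and (2.4), with $\epsilon/2$ in place of $\epsilon$ and a larger $K$, gives (1.2). □

## 3 Distribution of $\Lambda$ under random permutation

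**Theorem 3.1.** *Let $0<\epsilon\le1/4$, $n\ge n_0(\epsilon)$ and $t\ge(\log n)^{100/\epsilon}$. Then:*

*(a) $\mathbb P\big(\Lambda_0(\pi)>(1+2\epsilon)t\big)\le e^{-(1-\epsilon)t}$;*

*(b) every doubly stochastic $\rho$ with $I(\rho)\le t$ satisfies $q(\rho)\ge e^{-(1+2\epsilon)t}$.*

Both parts rest on Lemma 3.2. It says that permutations which satisfy $N_\pi\ge N_\rho$ approximately can be altered to satisfy it exactly, with little loss in their number.

### 3.1 Notation and tools

Throughout this section $c$ and $C$ are positive absolute constants, and $n$ is large in terms of $\epsilon$. Put
$$\ell=\log n,\quad\gamma=\ell^{-3},\quad\eta=\ell^{-9},\quad h=t\ell^{6},\quad r=\eta h=t\ell^{-3},\quad s=\lceil\ell^{23}\rceil .$$

We use four published results.

1. **Bernstein's inequality** (Boucheron, Lugosi and Massart, 2013, Chapter 2). A sum of independent variables, each at most $b$ and with total second moment at most $V$, exceeds its mean by $a$ with probability at most $\exp(-a^2/(2V+2ab/3))$. For a binomial variable $Y$, and by Hoeffding (1963) for a hypergeometric one,
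$$\mathbb P\big(|Y-\mathbb EY|>\sqrt{2y\,\mathbb EY}+y\big)\le2e^{-y}.\tag{3.1}$$
2. **Freedman's inequality** (Freedman, 1975). The first bound also holds for a martingale whose increments are at most $b$ and whose conditional variances sum to at most $V$.
3. **The van der Waerden bound** (Egorychev, 1981; Falikman, 1981). A doubly stochastic matrix has permanent at least $n!/n^n$.
4. **Subadditivity of entropy for permutations** (Bristiel and Caputo, 2024). If $\nu$ is a law on permutations with mean matrix $\rho$, then
$$I(\rho)\le\frac{n\log n}{\log n!}\ {\rm KL}(\nu\,\|\,\text{uniform}).\tag{3.2}$$

**Cuts and quadrants.** For a set $R$ of cells, $\rho(R)$ is its mass under $\rho$, and $\mu(R)=|R|/n$. A *rectangle* is a product of two intervals.

A *cut* $(k,v)$ splits the square into four *quadrants*. The early-high and late-low quadrants are called *discordant*. For doubly stochastic $\rho$ and $\rho'$, the difference $\rho(Q)-\rho'(Q)$ equals $N_{\rho'}-N_\rho$ on the discordant quadrants and $N_\rho-N_{\rho'}$ on the other two.

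Write $k^*=\min(k,n-k)$. The smallest quadrant of the cut has $\mu$-mass $m=k^*v^*/n$. A quadrant is *small* if $\mu(Q)\le h$. The *border* $\mathcal B$ is the union of all quadrants with $\mu(Q)\le4h$.

**Regular matrices.** A doubly stochastic $\rho$ is *regular* if
$$|\rho(R)-\mu(R)|\le3\big(\sqrt{t\mu(R)}+t\big)\quad\text{for every rectangle }R.$$
By (3.1), a uniform permutation fails to be regular with probability at most $2n^4e^{-3t}\le e^{-2t}$.

Every $\rho$ with $I(\rho)\le t$ is regular. Indeed, $I(\rho)=n^{-1}\sum\phi(n\rho_{ij})$, where $\phi(u)=u\log u-u+1\ge(\sqrt u-1)^2$. Jensen's inequality then gives $(\sqrt{\rho(R)}-\sqrt{\mu(R)})^2\le t$.

Rounding widths up to a power of two, or to $n$, covers $\mathcal B$ by $O(\ell)$ quadrants of $\mu$-mass at most $8h$. So every regular $\rho$ satisfies
$$\rho(\mathcal B)\le Ch\ell=Ct\ell^7.\tag{3.3}$$

**A grid.** Fix $G\subset\{0,\dots,n\}$, containing $0$ and $n$, such that each $k\notin G$ lies between two elements of $G$ that are at most $\gamma^2k^*$ apart. Geometric spacing from both ends achieves this with $|G|\le C\ell^7$.

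Let $Q$ be the smallest quadrant of a cut with $m>h$, and round it inwards to a quadrant $Q'$ whose cut lies in $G\times G$. Then $Q\setminus Q'$ consists of two rectangles, each of $\mu$-mass at most $\gamma^2m$. For regular $\rho$ and $\rho'$ it follows that
$$|\rho(Q)-\rho'(Q)|\le|\rho(Q')-\rho'(Q')|+24\gamma\sqrt{mt},\tag{3.4}$$
where we used $t\le\gamma\sqrt{mt}$.

**Subsamples.** For any set $V$ of cells and any $0<\beta\le1$, there is a subset $W\subset V$ such that
$$\big||W\cap R|-\beta|V\cap R|\big|\le\lambda\beta|V\cap R|+8\ell/\lambda\tag{3.5}$$
for all rectangles $R$ and all $0<\lambda\le1$. To see this, keep each cell independently with probability $\beta$, and apply (3.1) with $y=5\ell$ and a union bound.

### 3.2 From approximate to exact domination

We say that a permutation $\pi$ *follows* $\rho$ if three conditions hold.

- **(F1)** $N_\pi\ge N_\rho-25\gamma\sqrt{mt}$ at every cut with $m>h$.
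- **(F2)** $N_\pi\ge N_\rho-r$ at every cut with $m\le h$.
- **(F3)** After removal of a set $E$ of at most $r$ points, every small quadrant $Q$ contains at most $(1+\eta)\rho(Q)+s$ points of $\pi$.

**Lemma 3.2.** *If $\rho$ is doubly stochastic and $\mathcal A$ is a set of regular permutations that follow $\rho$, then*
$$q(\rho)^{1-\epsilon}\ge e^{-Ct/\ell}\,\mathbb P(\mathcal A).$$

**Proof:** We alter the members of $\mathcal A$ in three steps. No step lowers $N$ at any cut.

*Step 1: sorting a few points.* Let $\pi\in\mathcal A$. Choose $W$ by (3.5), with $V=(\pi\setminus E)\cap\mathcal B$ and $\beta=8\eta$. Taking $\lambda=1/2$ and using (3.3), we get $|E\cup W|\le Ct\ell^{-2}$ and
$$|W\cap Q|\ge4\eta\,|(\pi\setminus E)\cap Q|-16\ell\quad\text{for every small }Q.$$
Rearrange the ranks of the points of $E\cup W$ in increasing order among the times they occupy. At each cut this raises $N$ by the smaller of the two numbers $|(E\cup W)\cap Q|$, where $Q$ runs over the discordant quadrants.

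Consider a cut with $m\le h$ and a discordant quadrant $Q$. The deficit at this cut is $D=N_\rho-N_\pi=\pi(Q)-\rho(Q)$. If $Q$ is small, (F3) gives
$$\pi(Q)-|(E\cup W)\cap Q|\le(1-4\eta)\big((1+\eta)\rho(Q)+s\big)+16\ell\le\rho(Q)+2s .$$
If $Q$ is not small, it contains a small quadrant of $\mu$-mass at least $h-1$. By regularity that quadrant holds at least $h/2$ points of $\pi\setminus E$. Hence $|W\cap Q|\ge2\eta h-16\ell\ge r\ge D$, by (F2).

In both cases $|(E\cup W)\cap Q|\ge D-2s$. So after sorting, $N\ge N_\rho-2s$ at every cut with $m\le h$. At most $Ct\ell^{-2}$ entries were changed, so each image has at most $e^{Ct/\ell}$ preimages.

*Step 2: swaps between corners.* Take powers of two $a,b\le n/2$ with $M=ab/n>h/4$, and consider the four corner rectangles of size $a\times b$. A *corner swap* exchanges the ranks of two points, one from each discordant corner. It produces one point in each of the other two corners, and it raises $N$ by one wherever $k^*\ge a$ and $v^*\ge b$.

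Go through the $O(\ell^2)$ pairs $(a,b)$ in increasing order of $M$, making $\lceil50\gamma\sqrt{Mt}\rceil$ corner swaps for each. At each swap, replace the current set of permutations by the set of all possible results.

While $(a,b)$ is being processed, all four corner counts stay within $C\sqrt{Mt}$ of $M$. This is because the original permutation was regular, Step 1 moved at most $t$ points, and all swaps so far have moved at most $C\ell^2\gamma\sqrt{Mt}$ points.

Each permutation therefore has at least $(M-C\sqrt{Mt})^2$ results, and each result has at most $(M+C\sqrt{Mt})^2$ origins. Since $\sqrt{t/M}\le2\gamma$, one swap shrinks the set by a factor of at most $\exp(C\sqrt{t/M})$. All swaps together shrink it by a factor of at most $\exp(C\ell^2\gamma t)=e^{Ct/\ell}$.

For a cut with $m>h$, the largest powers of two $a\le k^*$ and $b\le v^*$ have $M>m/4$. Their swaps remove the deficit allowed by (F1). We have thus obtained a set $\mathcal A'$ with $\mathbb P(\mathcal A')\ge e^{-Ct/\ell}\mathbb P(\mathcal A)$, whose members satisfy $N_\pi\ge N_\rho-2s$ at every cut.

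*Step 3: removing the last deficit.* For $\pi\in\mathcal A'$ define
$$f(k,v)=\min\{N_\pi(k,v)+2s,\ k,\ v\}.$$
Since $N_\rho\le\min(k,v)$, we have $f\ge N_\rho$. We claim that $f=N_\sigma$ for a permutation $\sigma$.

Call a function supermodular if its mixed differences are nonnegative. Suppose $f_1$ and $f_2$ are supermodular, and $f_1-f_2$ is nonincreasing in the first variable and nondecreasing in the second. On a unit square, both $f_1(0,0)+f_2(1,1)$ and $f_2(0,0)+f_1(1,1)$ are then at least
$$(f_1-f_2)(1,0)+f_2(0,0)+f_2(1,1)\ge f_1(1,0)+f_2(0,1).$$
So $\min(f_1,f_2)$ is supermodular. Apply this first to the pair $(N_\pi+2s,\ k)$ and then to the pair $(v,\ \min(N_\pi+2s,k))$. The mixed differences of $f$ are thus nonnegative integers. The boundary values of $f$ show that their row and column sums equal one, which proves the claim.

Next we count the preimages of $\sigma$. For a point of a permutation, let $b_1$ be the number of earlier, higher points and $b_2$ the number of later, lower points. Call the point a *record* if $b_1=0$ or $b_2=0$.

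If a point of $\sigma$ is not a record, then $f<\min(k,v)$ at the four corners of its cell. So $f=N_\pi+2s$ there, and the point belongs to $\pi$. Likewise, if a point of $\pi$ has $b_1,b_2\ge2s$, then $f=N_\pi+2s$ at the four corners of its cell, and the point belongs to $\sigma$.

Points with a common value of $b_1$ form an increasing sequence, as do points with a common value of $b_2$. Hence $\pi\setminus\sigma$ is a union of at most $4s$ increasing sequences, and it occupies only rows and columns of records of $\sigma$. Label each of these rows and columns by its sequence, or by $0$ if its point is unchanged. Together with $\sigma$, the labels determine $\pi$. So a permutation $\sigma$ with $w(\sigma)$ records has at most $(4s+1)^{2w(\sigma)}$ preimages.

For uniform $\sigma$, Hölder's inequality gives
$$\mathbb P(\mathcal A')\le\mathbb E\big[\mathbf 1\{N_\sigma\ge N_\rho\}(4s+1)^{2w(\sigma)}\big]\le q(\rho)^{1-\epsilon}\Big(\mathbb E\,(4s+1)^{2w(\sigma)/\epsilon}\Big)^{\epsilon}.$$
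The number of records of either kind is a sum of independent indicators with means $1,\frac12,\dots,\frac1n$. Put $\theta=(4s+1)^{4/\epsilon}\le\ell^{96/\epsilon}$. By the Cauchy-Schwarz inequality, the last expectation is at most
$$\prod_{i=1}^n(1+\theta/i)\le e^{\theta(1+\ell)}\le e^{t/\ell}.\qquad\Box$$

### 3.3 The upper tail of $\Lambda$

**Proof of Theorem 3.1(a):** For each regular $\pi$, choose $W(\pi)$ by (3.5) with $V=\pi\cap\mathcal B$ and $\beta=\eta$. Then $|W(\pi)|\le Ct\ell^{-2}$. Put two regular permutations in the same class if they have the same set $W$ and the same values of $N$ on $G\times G$. The number of classes is at most $\exp(Ct/\ell+C\ell^{15})\le e^{Ct/\ell}$.

Let $\pi$ and $\sigma$ lie in the same class. Then (3.4) gives (F1), with $\sigma$ in the role of $\rho$. For small $Q$, (3.5) with $\lambda=\eta/4$ gives
$$|\pi(Q)-\sigma(Q)|\le\tfrac\eta4\big(\pi(Q)+\sigma(Q)\big)+64\ell^{19}.$$
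This implies (F3) with $E=\emptyset$. It also implies (F2), since $\pi(Q),\sigma(Q)\le3h/2$. So every member of the class follows $\sigma$.

Suppose the class of $\sigma$ has probability at least $e^{-t}$. Lemma 3.2 then gives $-\log q(\sigma)\le(1+C/\ell)t/(1-\epsilon)$. Let $\nu$ be uniform on $\{\pi:N_\pi\ge N_\sigma\}$. Its mean matrix is feasible in (2.1), and its divergence from the uniform law is $-\log q(\sigma)$. By (3.2),
$$\Lambda_0(\sigma)\le\frac{n\log n}{\log n!}\cdot\frac{1+C/\ell}{1-\epsilon}\,t\le(1+2\epsilon)t .$$
The irregular permutations and the remaining classes have total probability at most $e^{-2t}+e^{Ct/\ell-t}\le e^{-(1-\epsilon)t}$. □

### 3.4 The probability of domination

**Proof of Theorem 3.1(b):** The matrix $\rho$ is regular. Cut its rows and its columns into consecutive blocks at the elements of $G$. Subdivide until each block carries $\rho$-mass at most $s/8$ within $\mathcal B$. A single row or column has mass one, so by (3.3) this needs $J\le Ct\ell^{-16}$ blocks in all.

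Draw $n$ independent points in $(0,n]^2$, with density $\rho_{ij}/n$ on cell $(i,j)$. Let $\xi(R)$ be the number of points in $R$. Replacing both coordinates by their ranks gives a permutation $\pi$. We consider four events.

*The event $\mathcal E_0$:* every row block and every column block contains as many points as its length.

Its probability does not change if $\rho$ is averaged over each product of two blocks, and the averaged matrix $\bar\rho$ is doubly stochastic. Under $\bar\rho$, the points occupy distinct rows and distinct columns with probability
$$\frac{n!\,{\rm per}(\bar\rho)}{n^n}=\mathbb P(\mathcal E_0)\prod_a\frac{a!}{a^a},$$
where $a$ runs over the $J$ block lengths, which sum to $2n$. We apply the van der Waerden bound, together with $n!\ge(n/e)^n$ and $a!\le e\sqrt a\,(a/e)^a$. This gives
$$\mathbb P(\mathcal E_0)\ge(e\sqrt n)^{-J}\ge\exp(-Ct\ell^{-15}).$$

*The event $\mathcal E_1$:* every rectangle satisfies $|\xi(R)-\rho(R)|\le\sqrt{2y\rho(R)}+y$, where $y=t\ell^{-14}$.

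By (3.1) it fails with probability at most $2n^4e^{-y}$.

*The event $\mathcal E_2$:* after deletion of at most $r$ points, every quadrant with $\mu(Q)\le4h$ contains at most $(1+\eta)\rho(Q)+s/2$ points.

Let $T$ be the least number of deletions needed. By (3.1) and a union bound, $\mathbb P(T>0)\le1/n$, so $\mathbb ET\le1$. Moving one point changes $T$ by at most one, and does not change it if the point stays outside $\mathcal B$. The Doob martingale of $T$ therefore has increments at most one, and its conditional variances sum to at most $\rho(\mathcal B)$. By Freedman's inequality and (3.3), $\mathcal E_2$ fails with probability at most $\exp(-ct\ell^{-13})$.

*The event $\mathcal E_3$:* the log-likelihood ratio of the sample against uniform points is at most $t+t/\ell$.

This log-likelihood ratio is a sum of independent terms, each at most $\ell$, with total mean $I(\rho)\le t$. The elementary inequality $u\log^2u\le(2+\log_+u)\phi(u)$ bounds the total second moment by $(2+\ell)t$. By Bernstein's inequality, $\mathcal E_3$ fails with probability at most $\exp(-ct\ell^{-3})$.

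The three failure probabilities are negligible compared with $\mathbb P(\mathcal E_0)$. So the intersection $\mathcal E$ of the four events has probability at least $\frac12\exp(-Ct\ell^{-15})$.

We now check that, on $\mathcal E$, the permutation $\pi$ follows $\rho$ whenever it is regular. By $\math cal E_0$, ranking leaves every point in its own row block and column block. Hence $\pi(Q')=\xi(Q')$ for quadrants bounded by block boundaries.

For a cut with $m>h$, take $Q'$ as in (3.4). Then $\rho(Q')\le2m$, so $\mathcal E_1$ gives $|\pi(Q')-\rho(Q')|\le\gamma\sqrt{mt}$. This proves (F1).

For a small quadrant $Q$, round inwards and outwards to block boundaries, obtaining $Q^-\subset Q\subset Q^+$. Then $\mu(Q^+)\le(1+\gamma^2)^2h\le4h$. So $Q^+\subset\mathcal B$ and $\rho(Q^+\setminus Q^-)\le s/4$. Applying $\mathcal E_2$ to $Q^+$ gives (F3). Since $\xi(Q^-)\le\pi(Q)\le\xi(Q^+)$, the event $\mathcal E_1$ gives
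$$|\pi(Q)-\rho(Q)|\le s/4+\sqrt{10hy}+y\le r,$$
which proves (F2).

Finally we change to uniform points, under which $\pi$ is a uniform permutation. Because of $\mathcal E_3$, the event $\mathcal E$ then has probability at least $2e^{-t-2t/\ell}$. Discarding irregular permutations removes at most $e^{-2t}$. So the regular permutations that follow $\rho$ have probability at least $e^{-t-2t/\ell}$, and Lemma 3.2 gives $q(\rho)\ge e^{-(1+2\epsilon)t}$. □

## 4 Operational characteristics

### 4.1 Arbitrary alternatives

Let $a_n$ grow faster than every power of $\log n$, and fix $\epsilon>0$. By (1.2), for large $n$ our test rejects at level $e^{-(1-\epsilon)a_n}$ on every series on which some valid monotone test rejects at level $e^{-a_n}$.

In particular, no valid monotone test has a larger Bahadur slope, against any alternative. This covers nonlinear trends, change points, dependent observations and noise without a density or moments.

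### 4.2 Linear trends

Fix $k\le n/2$ and $u$. Let $\hat a$ be the proportion of the first $k$ observations that are at most $u$. Let $\hat b$ be the proportion of the last $k$ that are at most $u+d$. By (1.1), $F_i(u)$ averages at least $\hat a$ over the first group and at most $\hat b$ over the second. Pinsker's inequality then gives
$$\Lambda_d(x)\ge k(\hat a-\hat b)_+^2.\tag{4.1}$$

**Theorem 4.1.** *Fix $d>0$ and $0<\alpha<1$. Let $X_i=(d+\delta_n)i/n+\varepsilon_i$, with iid standard normal $\varepsilon_i$ and $0<\delta_n\le1$. There is a constant $K$ such that the power of our level $\alpha$ test tends to one if $\delta_n\ge n^{-1/3}(\log n)^K$. If $\delta_n=o(n^{-1/3})$, every valid level $\alpha$ test, monotone or not, has power at most $\alpha+o(1)$.*

**Proof:** Take $k=\lfloor n\delta_n/(4d+4\delta_n)\rfloor$ and $u=\delta_n/2$. The first $k$ means are at most $\delta_n/4$, and the last $k$ are at least $d+3\delta_n/4$. So $\mathbb E(\hat a-\hat b)\ge c\delta_n$, while the variance is at most $1/k=o(\delta_n^2)$. By (4.1), $\Lambda_d(X)\ge c'n\delta_n^3$ with probability tending to one, where $c'$ depends on $d$. The first claim follows from (2.3).

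For the second, truncate the means at $d$. The resulting distribution lies in $H_d$. Its divergence from the alternative is at most $(n\delta_n/d+1)\delta_n^2\to0$. □

### 4.3 Comparison with the Mann-Kendall scores

**Theorem 4.2.** *Fix $d>0$, $\theta>d$ and $0<\alpha<1$. Draw $n$ iid uniform values on $[0,3d/2]$, and add $\theta$ to the last $\lfloor n/100\rfloor$ of them. For some $c>0$, we have $p_\Lambda(X)\le e^{-cn}$ with probability tending to one.*

*Now take any test that is valid at level $\alpha$ under $H_d$ and rejects when $S_{\rm ex}$ exceeds a critical value depending only on the unordered sample. Its power tends to zero. The same holds with $S$ in place of $S_{\rm ex}$.*

**Proof:** The first claim follows from (2.3) and (4.1), with $k=\lfloor n/100\rfloor$ and $u=\theta-d$.

Under the alternative, both scores are at most $n^2/100+o_P(n^2)$. Given the sample, we build a null distribution as follows. Permute the values at random. Then, within each third of $[0,3d/2]$, sort the unshifted values among the times they occupy. No entry changes by more than $d/2$, so $H_d$ holds. The unordered sample is unchanged.

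By the Glivenko-Cantelli theorem, an unshifted value at time $i$ in third $j\in\{0,1,2\}$ now equals $(d/2)(j+i/n)+o_P(1)$, uniformly in $i$. Apart from $o_P(n^2)$ pairs, a pair from the lowest and highest thirds scores $1$ if the higher value comes later, and $0$ otherwise. All other unshifted pairs are partially tied. Hence
$$S_{\rm ex}\ge(0.99n)^2/18-n^2/100-o_P(n^2).$$
For $S$, the pairs within thirds give the larger main term $(0.99n)^2/6$, and unshifted pairs from different thirds contribute $o_P(n^2)$.

With probability tending to one, validity thus forces the critical value to be at least $0.04n^2$. The alternative does not reach this value. □

### 4.4 Necessity of the restrictions

For a permutation $\sigma$, let $x^\sigma_i=(d+1)\sigma(i)$. If $X=x^\sigma$ under $H_d$, then $Z$ has ranks $\sigma$. So the p-value that equals $1/n!$ at $x^\sigma$ and $1$ elsewhere is valid. No valid test can nearly match all of these, so the competitors in (1.2) must be restricted.

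Similarly, define $p_\sigma(x^\pi)=q(\sigma)$ when $N_\pi\ge N_\sigma$, and $p_\sigma=1$ at all other series. This p-value is valid and monotone. Hammett and Pittel (2008) proved that $\mathbb E\,q(\sigma)=O(n^{-2})$ for uniform $\sigma$.

Any valid $p$ has $p(x^\sigma)>1/2$ for at least half of all $\sigma$. For one of these, $p_\sigma(x^\sigma)=O(n^{-2})$. So no test satisfies (1.2) with an additive term $o(\log n)$.

### 4.5 Choice of $d$

The statistic $\Lambda_d(x)$ is nonincreasing in $d$, and its reference distribution does not involve $d$. Let $\hat d$ be the supremum of the levels $d$ at which the test rejects, with $\hat d=0$ if it never does. Under $H_{d_0}$ we have $\mathbb P(\hat d>d_0)\le\alpha$.

One may therefore examine all values of $d$ without a multiplicity correction. The number $\hat d$ is a lower confidence bound for the size of the measurement error needed to explain the series without a trend.

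## 5 Discussion

Theorem 2.3 identifies $\Lambda_d(x)$ as the largest amount of evidence for an upward trend that a valid monotone test can report, up to a factor $1\pm\epsilon$ and a power of $\log n$. One test attains this amount on all data sets at once. By Theorem 2.1, it needs only the partial-tie scores. The reduction proposed by Nikolakopoulos et al. (2023) is thus essentially lossless, even against competitors that use the numerical values.

Validity holds at every $n$, but the exponent $K$ in our proof is large. The comparison is therefore informative only asymptotically, and it does not give exact efficiency at a fixed level such as 5%. Finding the smallest exponent and studying power in short series are natural next steps. Serial dependence that breaks exchangeability under the null hypothesis is not covered.
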